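\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,mathtools}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,citecolor=magenta,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ba}{\mathbf{a}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[Rearrangement and plank width]{A sharp rearrangement inequality for random walks under plank width constraint}
\author{Claude}
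\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
By Bang's theorem, the minimal width of a convex body is the least total width of a covering by planks. This \emph{plank width} is defined for every subset of $\R^d$, and we prove a rearrangement inequality in which it replaces the volume. For a random walk whose steps have radially nonincreasing densities, the probability of visiting given Borel sets at given times does not decrease when the sets are replaced by parallel centered planks with the same plank widths. A version for steps uniformly distributed in convex bodies contains Bang's theorem. For open sets of given plank width, we deduce sharp bounds on the Dirichlet heat kernel, on the exit times of isotropic stable processes, and on the first eigenvalue of the fractional Laplacian. For the supremum of the torsion function, we also prove rigidity and a dimension-free stability estimate on the directions of the planks.
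\end{abstract}

\maketitle

\section{Introduction}

A \emph{plank} in $\R^d$ is an open set of the form
\[
P=\{\,y\in\R^d\,:\,|y\cdot u-\gamma|<a\,\},\qquad |u|=1,\quad \gamma\in\R,\quad a>0.
\]
We call $u$ its \emph{normal} and $2a$ its \emph{width}. The \emph{minimal width} $w(K)$ of a convex body $K$ is the infimum of the widths of the planks containing it.

Several shape optimization problems have recently been solved under a constraint on $w$. Let $h(K)$ be the \emph{Cheeger constant}, \emph{i.e.}, the infimum of $\Per(E)/|E|$ among subsets $E$ of $K$ with positive finite measure. Ftouhi, Lucardesi, and Saracco~\cite[Thm.~3.1]{FLS} proved that the equilateral triangle maximizes $w(K)h(K)$ in the plane, as conjectured in~\cite{HL}. The same set is extremal for the torsional rigidity and for the first Dirichlet eigenvalue, see Bogosel~\cite{Bog}. In the opposite direction, in every dimension $d\ge2$ one has
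\begin{equation}
\label{eq:FLS}
w(K)h(K)>2,
\end{equation}
and the constant is approached by bodies that exhaust a plank~\cite[Lem.~4.3]{FLS}.

Our starting point is that the comparison with a plank in~\eqref{eq:FLS} does not need convexity. Define the \emph{plank width} of an arbitrary set $A\subset\R^d$ as
\[
W(A)=\inf\Big\{\,\sum_i w_i\,:\,A\subset\bigcup_i P_i,\ \ P_i\text{ a plank of width }w_i\,\Big\},
\]
where the coverings are finite or countable. Bang's solution of Tarski's plank problem~\cite{Bang} says that $W(K)=w(K)$ for every convex body; see the survey~\cite{Ver}. Almost every hyperplane section, in a given direction, of a set $E$ of finite measure has area at most $\Per(E)/2$. Hence $|E|\le\sum_i|E\cap P_i|\le\frac12\Per(E)\sum_iw_i$ for $E\subset A$, and so $h(A)\ge 2/W(A)$.

It is then natural to ask whether this is an instance of a symmetrization principle, in which the width plays the role of the volume and planks that of balls. For the volume, such a principle is the inequality of Riesz, Rogers, and Brascamp--Lieb--Luttinger~\cite{Rie,Rog,BLL}, which yields comparisons of heat kernels, exit times, and nonlocal eigenvalues. For these quantities, estimating each plank separately is not enough. For instance, the Gaussian measures of many thin planks through the origin add up to more than the measure of a single plank with the same total width.

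In Theorem~\ref{thm:main} we establish such a principle for iterated convolutions. Let $X_1,\dots,X_n$ be independent random vectors in $\R^d$ with radially nonincreasing densities, and let $S_j=X_1+\dots+X_j$. For Borel sets $A_j$ of finite plank width, we prove that
\begin{equation}
\label{eq:intro}
\PP(S_1\in A_1,\dots,S_n\in A_n)\le \PP(S_1\in A_1^*,\dots,S_n\in A_n^*),
\end{equation}
where $A^*=\{\,y\,:\,|y_1|\le W(A)/2\,\}$. The theorem also covers steps that are uniformly distributed in convex bodies, with a sharp bound that depends on these bodies only through their minimal widths and the dimension.

As a consequence, Brownian motion and the isotropic stable processes leave a union of planks at least as fast, in distribution, as they leave a single plank of the same total width when started from its middle. We also obtain a sharp pointwise bound on the Dirichlet heat kernel, and the following Schwarz lemma: if $f$ is holomorphic in the unit disk and $|f'(0)|=1$, then its range cannot be covered by strips of total width less than $\pi/2$. Furthermore, if an open set $\Omega$ is covered by planks of widths $w_i$ whose normals form angles $\theta_{ij}$, we show in Theorem~\ref{thm:stability} that its torsion function satisfies
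\[
\sup_\Omega v_\Omega\le\frac18\Big(\sum_iw_i\Big)^2-\frac1{24}\sum_{i,j}w_iw_j\sin^2\theta_{ij}.
\]

Two cases of~\eqref{eq:intro} were known. For $d=1$ the plank width is the Lebesgue outer measure, and~\eqref{eq:intro} is contained in~\cite{Rog,BLL}. For $n=1$ it follows, by the layer-cake formula, from a recent theorem of Bakaev and Polyanskii~\cite{BP} answering a question of Bezdek~\cite{Bez}: planks of given total width cover the largest part of a ball when they form one central plank. Their paper is the closest to ours. We use both of its tools, namely a volume preserving map built from Bang's lemma, and the concavity of the Minkowski difference. Their argument cannot be iterated, since a measure restricted to a union of planks retains no concavity. For \emph{convex} domains, multiple integral inequalities comparing with a plank of the same inradius were proved in~\cite{BLM,MH}. We are not aware of earlier sharp bounds on heat kernels or exit times for unions of planks.

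Section~\ref{sec:notation} collects the definitions. The results are stated and discussed in Section~\ref{sec:main}, together with the ideas of the proofs, and they are proved in Section~\ref{sec:proofs}.

\section{Notations and definitions}
\label{sec:notation}

We write $|E|$ for the Lebesgue measure of $E$, and $t_+=\max\{t,0\}$. For $a\ge0$, we let $\chi_a$ be the characteristic function of $[-a,a]\subset\R$. A function on $\R$ is \emph{symmetric decreasing} if it is nonnegative, integrable, even, and nonincreasing on $(0,+\infty)$. Such a function equals $\int\chi_c\,d\mu(c)$ almost everywhere, for a $\sigma$-finite measure $\mu$ on $(0,+\infty)$. The elementary identity
\begin{equation}
\label{eq:trapezoid}
\chi_a*\chi_b=\int_{|a-b|}^{a+b}\chi_\rho\,d\rho
\end{equation}
shows that this class is closed under convolution.

For a convex set $L\subset\R^d$ and a vector $v$, we set
\[
L\ominus v=(L+v)\cap(L-v).
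\]
This is the inner parallel set of $L$ with respect to the segment $[-v,v]$. It is obtained by shortening each chord of $L$ parallel to $v$ by $|v|$ at both ends.

A Borel probability density $k$ on $\R^d$ is \emph{quasi-concave} if the sets $\{k>\lambda\}$ are convex. We say that a symmetric decreasing probability density $\kappa$ on $\R$ is a \emph{profile} for $k$ if
\begin{equation}
\label{eq:profile}
\int_{\R^d}\,\min_{\omega\in\{-1,1\}^N}k\Big(y+\sum_{i=1}^N\omega_iv_i\Big)\,dy\ \ge\ \int_{\{|t|>|v_1|+\dots+|v_N|\}}\kappa(t)\,dt
\end{equation}
for all $N\ge1$ and all $v_1,\dots,v_N\in\R^d$. By the layer-cake formula, the left-hand side equals
\begin{equation}
\label{eq:layers}
\int_0^\infty\big|\{k>\lambda\}\ominus v_1\ominus\dots\ominus v_N\big|\,d\lambda .
\end{equation}

For $\alpha\in(0,2]$, the \emph{isotropic $\alpha$-stable process} is the L\'evy process with generator $-(-\Delta)^{\alpha/2}$. For $\alpha=2$ it is Brownian motion with generator $\Delta$. Its increments are mixtures of centered isotropic Gaussians, so they have radially nonincreasing densities. Its first coordinate is the corresponding process on $\R$. We denote by $\PP_x$ its law when started at $x$, and by $\tau_\Omega$ its first exit time from an open set $\Omega$. The semigroup of the process killed at time $\tau_\Omega$ is symmetric, and its norm on $L^2(\Omega)$ at time $t$ is $e^{-t\lambda_\alpha(\Omega)}$, where
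\[
\lambda_\alpha(\Omega)=\inf\left\{\,\frac{\int|\zeta|^\alpha|\widehat\varphi(\zeta)|^2\,d\zeta}{\int|\widehat\varphi(\zeta)|^2\,d\zeta}\,:\,\varphi\in C_c^\infty(\Omega)\setminus\{0\}\,\right\}.
\]
We call $\lambda_\alpha(\Omega)$ the \emph{first eigenvalue} of $(-\Delta)^{\alpha/2}$, even when the infimum is not attained.

For $\alpha=2$, we let $p_\Omega(t,x,y)$ be the \emph{Dirichlet heat kernel} and $v_\Omega(x)=\EE_x\tau_\Omega$ the \emph{torsion function}. The latter is the increasing limit of the solutions of $-\Delta v=1$ with zero boundary values along an exhaustion of $\Omega$ by smooth bounded open sets.

\section{Statement of main results}
\label{sec:main}

Our first result compares a random walk in $\R^d$ with a random walk on the line.

\begin{theorem}[Rearrangement inequality]
\label{thm:main}
Let $X_1,\dots,X_n$ be independent random vectors in $\R^d$ with quasi-concave densities $k_1,\dots,k_n$. Let $\xi_1,\dots,\xi_n$ be independent real random variables such that the density $\kappa_j$ of $\xi_j$ is a profile for $k_j$. Then, for all Borel sets $A_1,\dots,A_n\subset\R^d$ of finite plank width,
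\begin{equation}
\label{eq:main}
\PP\Big(\sum_{i\le j}X_i\in A_j\ \text{ for all }j\Big)\le\PP\Big(\Big|\sum_{i\le j}\xi_i\Big|\le\frac{W(A_j)}2\ \text{ for all }j\Big).
\end{equation}
Moreover, a symmetric decreasing probability density $\kappa$ is a profile for $k$ in each of the following cases:
\begin{itemize}
\item[(i)] $k$ is log-concave and~\eqref{eq:profile} holds for $N=1$;
\item[(ii)] $k$ is radially nonincreasing and $\kappa$ is its one-dimensional marginal;
\item[(iii)] $k$ is the uniform density on a convex body of minimal width $w$, and
\[
\kappa(t)=\frac dw\Big(1-\frac{2|t|}w\Big)^{d-1}\chi_{w/2}(t).
\]
\end{itemize}
\end{theorem}

\begin{remark}
Case (ii) is~\eqref{eq:intro}, and equality holds for parallel centered planks. Case (iii) is sharp as well, for every $n$. Indeed, for $d\ge2$ let $K_R$ be the double cone with apexes $\pm e_1$ over the centered ball of radius $R$ in $e_1^\perp$. Its marginal in the direction $e_1$ is the density in (iii) with $w=2$, and $w(K_R)\to2$ as $R\to+\infty$.

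For $n=1$, case (iii) reads
\[
|K\setminus A|\ge\Big(1-\frac{W(A)}{w(K)}\Big)_+^d\,|K|,
\]
an estimate that also follows from~\cite[Cor.~7 and Lem.~8]{BP}. The choice $A=K$ gives Bang's theorem.
\end{remark}

The proof has two ingredients. First, we enlarge the class of unions of planks to a class of sets that we call \emph{gaps}. A gap is what remains uncovered when $\R^d$ is cut into finitely many pieces and each is translated by a vector $\pm s_1u_1\pm\dots\pm s_Nu_N$. Bang's lemma provides such pieces when the $s_i$ are the half-widths of the planks. We show in Lemma~\ref{lem:bang} that the \emph{same} pieces stay disjoint for \emph{all} $s_i\ge0$, so that each plank can be opened or closed independently of the others. Second, the measure of a gap solves a one-dimensional wave equation in $s_i$ and in the translation along $u_i$. In Proposition~\ref{prop:convolution} we use this to close the planks one at a time, while replacing the level sets of the kernel by their inner parallel sets. No concavity of the measure is involved.

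Passing to continuous time gives the following bounds.

\begin{corollary}[Exit times \& eigenvalues]
\label{cor:stable}
Let $\alpha\in(0,2]$, let $\Omega\subset\R^d$ be a non-empty open set with $W(\Omega)=2a<+\infty$, and let $I=(-a,a)$. Then, for all $x\in\Omega$ and $t>0$,
\begin{equation}
\label{eq:survival}
\PP_x(\tau_\Omega>t)\le\PP_0(\tau_I>t),
\end{equation}
where the two sides refer to the isotropic $\alpha$-stable process in $\R^d$ and in $\R$, respectively. Furthermore,
\[
\EE_x\tau_\Omega\le\frac{a^\alpha}{\Gamma(1+\alpha)}\qquad\text{and}\qquad\lambda_\alpha(\Omega)\ge\lambda_\alpha(I).
\]
Equality holds throughout if $\Omega$ is a plank and $x$ lies on its middle hyperplane.
\end{corollary}

The next two statements use the freedom to change the sets $A_j$ from one step to the next.

\begin{corollary}[Heat kernel]
\label{cor:heat}
Let $\Omega\subset\R^d$ be a non-empty open set with $W=W(\Omega)<+\infty$. Then, for all $x,y\in\Omega$ and $t>0$,
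\begin{equation}
\label{eq:heat}
p_\Omega(t,x,y)\le\frac{e^{-|x-y|^2/(4t)}}{(4\pi t)^{d/2}}\sum_{m\in\mathbb Z}(-1)^me^{-m^2W^2/(4t)}.
\end{equation}
Equality holds if $\Omega$ is a plank and $x,y$ lie on its middle hyperplane.
\end{corollary}

\begin{corollary}[Schwarz lemma]
\label{cor:schwarz}
Let $f$ be holomorphic in the unit disk $\mathbb D\subset\mathbb C$, with $W=W(f(\mathbb D))<+\infty$. Then,
\[
|f(z)-f(0)|\le\frac W\pi\log\frac{1+|z|}{1-|z|}\quad\text{for all }z\in\mathbb D,\qquad\text{and}\qquad|f'(0)|\le\frac{2W}\pi.
\]
Equality holds for $f(z)=\log\frac{1+z}{1-z}$ and real $z$.
\end{corollary}

For $\alpha=2$, Corollary~\ref{cor:stable} gives $\sup v_\Omega\le W(\Omega)^2/8$. Our second theorem is a quantitative form of this inequality. Let $\mathcal P$ be a finite or countable family of planks covering $\Omega$, with normals $u_i$, widths $w_i$, and total width $W_{\mathcal P}<+\infty$. We define its \emph{deficit} and its \emph{asymmetry} as
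\[
\delta(\Omega,\mathcal P)=1-\frac{8\sup_\Omega v_\Omega}{W_{\mathcal P}^2},
\qquad
\mathcal A(\mathcal P)=\min_{|e|=1}\,\frac1{W_{\mathcal P}}\sum_iw_i\big(1-(u_i\cdot e)^2\big).
\]
Neither changes under dilations, and $\mathcal A(\mathcal P)=0$ exactly when the planks are parallel.

\begin{theorem}[Stability \& rigidity]
\label{thm:stability}
Let $d\ge2$, and let $\Omega\subset\R^d$ be a non-empty open set covered by a family $\mathcal P$ as above. Then,
\begin{equation}
\label{eq:quantitative}
\sup_\Omega v_\Omega\le\frac{W_{\mathcal P}^2}8-\frac1{24}\sum_{i,j}w_iw_j\big(1-(u_i\cdot u_j)^2\big),
\end{equation}
and in particular
\begin{equation}
\label{eq:stability}
\mathcal A(\mathcal P)\le3\,\delta(\Omega,\mathcal P).
\end{equation}
If $\sup_\Omega v_\Omega=W(\Omega)^2/8$, then $\Omega$ is contained in a single plank of width $W(\Omega)$. If moreover the supremum is attained, then $\Omega$ equals this plank up to a polar set.
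\end{theorem}

\begin{remark}
In~\eqref{eq:stability} one cannot replace $\mathcal A$ by $\mathcal A^p$ with $p<1$, whatever the constant. Let $\mathcal P$ consist of two orthogonal planks of widths $1-\eta$ and $\eta<1/2$, and let $\Omega$ be their union. Then $\mathcal A(\mathcal P)=\eta$, while $\sup v_\Omega\ge(1-\eta)^2/8$ gives $\delta(\Omega,\mathcal P)\le2\eta$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} concerns chains of convolutions, and not the general multiple integrals of~\cite{BLL}. Also, in view of Kadets' theorem~\cite{Kad}, one may ask whether~\eqref{eq:survival} holds when $a$ is the sum of the inradii of convex sets covering $\Omega$. We do not know the answer.
\end{remark}

\section{Proofs of statements}
\label{sec:proofs}

We introduce gaps in Section~\ref{sec:gaps} and study convolutions in Section~\ref{sec:convolution}. Theorem~\ref{thm:main} and its corollaries follow in Sections~\ref{sec:proof_main} and~\ref{sec:corollaries}. The proof of Theorem~\ref{thm:stability}, in Section~\ref{sec:proof_stability}, relies only on Section~\ref{sec:gaps}.

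\subsection{From planks to gaps}
\label{sec:gaps}

Let $u_1,\dots,u_N$ be unit vectors. A \emph{sign field} with these directions is a Borel map $\eps:\R^d\to\{-1,1\}^N$ such that
\[
T_\bs(x)=x+\sum_{i=1}^Ns_i\,\eps_i(x)\,u_i
\]
is injective for every $\bs=(s_1,\dots,s_N)\in[0,+\infty)^N$. The map $T_\bs$ is a translation on each of the sets $C_\omega=\{\eps=\omega\}$. Hence it preserves the Lebesgue measure, and
\[
G(\bs)=\R^d\setminus T_\bs(\R^d)
\]
is a Borel set, with $G(0)=\emptyset$. By injectivity, for every finite Borel measure $\nu$ and every $z\in\R^d$,
\begin{equation}
\label{eq:gap_measure}
\nu(G(\bs)+z)=\nu(\R^d)-\sum_{\omega\in\{-1,1\}^N}\nu\Big(C_\omega+z+\sum_{i=1}^Ns_i\omega_iu_i\Big).
\end{equation}
A \emph{gap of size $s$} is a set of the form $G(\bs)+z$, for some sign field and some $\bs$ with $s_1+\dots+s_N=s$.

\begin{lemma}
\label{lem:bang}
Let $P_i=\{\,|y\cdot u_i-\gamma_i|<a_i\,\}$, for $i=1,\dots,N$, be planks, and let $\ba=(a_1,\dots,a_N)$. There exists a sign field with directions $u_1,\dots,u_N$ such that $P_1\cup\dots\cup P_N\subset G(\ba)$.
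\end{lemma}

The choice of signs below is Bang's~\cite{Bang}, and $T_\ba$ is the map used in~\cite[Sect.~2.1]{BP}; see also~\cite{Bal}. What we add is the injectivity of $T_\bs$ for every $\bs$.

\begin{proof}
Fix an ordering of $\{-1,1\}^N$, and let $\eps(x)$ be the first maximizer of
\[
H_x(\omega)=\frac12\Big|x+\sum_ia_i\omega_iu_i\Big|^2-\sum_ia_i\omega_i\gamma_i .
\]
This is a Borel map. Changing the $j$-th sign of $\eps(x)$ lowers $H_x$ by the amount $2a_j\big(\eps_j(x)(T_\ba(x)\cdot u_j-\gamma_j)-a_j\big)$. Therefore,
\begin{equation}
\label{eq:local}
\eps_j(x)\big(T_\ba(x)\cdot u_j-\gamma_j\big)\ge a_j,\qquad\text{for all }j.
\end{equation}
Thus $T_\ba(\R^d)$ meets none of the planks.

Suppose now that $T_\bs(x)=T_\bs(x')$ for some $\bs\in[0,+\infty)^N$. Write $\omega=\eps(x)$, $\omega'=\eps(x')$, and
\[
p=\sum_js_j(\omega_j-\omega_j')u_j,\qquad q=\sum_ja_j(\omega_j-\omega_j')u_j,
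\]
so that $x-x'=-p$ and $T_\ba(x)-T_\ba(x')=q-p$. Adding the inequalities $H_x(\omega)\ge H_x(\omega')$ and $H_{x'}(\omega')\ge H_{x'}(\omega)$, we get $(x-x')\cdot q\ge0$, \emph{i.e.}, $p\cdot q\le0$. On the other hand,~\eqref{eq:local} at $x$ and at $x'$ gives
\[
(\omega_j-\omega_j')\,u_j\cdot(q-p)\ge0,\qquad\text{for all }j.
\]
Multiplying by $s_j$ and summing, we obtain $|p|^2\le p\cdot q$. Hence $p=0$ and $x=x'$.
\end{proof}

Given a finite Borel measure $\nu$ on $\R^d$ and a symmetric decreasing function $f$ on $\R$, we write $\nu\prec f$ if
\[
\nu(G)\le\int_{-s}^sf(t)\,dt,\qquad\text{for every }s\ge0\text{ and every gap }G\text{ of size }s.
\]

\begin{lemma}
\label{lem:restriction}
Let $\nu\prec f$, and let $A$ be a Borel set with $W(A)=2a<+\infty$. Then $\nu(A)\le\int_{-a}^af$, and the restriction of $\nu$ to $A$ satisfies $\nu|_A\prec\chi_af$.
\end{lemma}

\begin{proof}
Let $a'>a$, and cover $A$ by planks of total width at most $2a'$. By Lemma~\ref{lem:bang}, the union of finitely many of them has $\nu$-measure at most $\int_{-a'}^{a'}f$. By monotone convergence the same holds for the union of all of them. The first claim follows as $a'\to a$. For the second, use $\nu(A\cap G)\le\min\{\nu(A),\nu(G)\}$.
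\end{proof}

\subsection{Convolutions and inner parallel sets}
\label{sec:convolution}

The following proposition is the core of the paper.

\begin{proposition}
\label{prop:convolution}
Let $k$ be a quasi-concave probability density with profile $\kappa$. If $\nu\prec f$, then $\nu*k\prec f*\kappa$.
\end{proposition}

\begin{proof}
Fix a gap $G=G(\bs)+z_0$ of size $s$, with directions $u_1,\dots,u_N$. We have
\[
(\nu*k)(G)=\int_{\R^d}k(z_0-z)\,\nu(G(\bs)+z)\,dz .
\]
The density $k(z_0-\cdot)$ is again quasi-concave with profile $\kappa$. Renaming it $k$, we need to show that
\begin{equation}
\label{eq:goal}
\int_{\R^d}k(z)\,\nu(G(\bs)+z)\,dz\le\int_{-s}^sf*\kappa .
\end{equation}
Write $f=\int\chi_c\,d\mu(c)$, and set
\begin{equation}
\label{eq:Q}
Q(\sigma)=\int_{-\sigma}^\sigma f=2\int\min\{\sigma,c\}\,d\mu(c).
\end{equation}
For $0\le i\le N$, let $\bs^i=(0,\dots,0,s_{i+1},\dots,s_N)$ and $r_i=s_{i+1}+\dots+s_N$. In particular, $r_0=s$ and $r_N=0$.

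In the first two steps we work with a bounded convex set $L$ in place of $k$. We put $L_0=L$ and $L_i=L_{i-1}\ominus s_iu_i$. For $y\in u_i^\perp$, we let $2\ell_i(y)\ge0$ be the length of the chord $L_{i-1}\cap(y+\R u_i)$. Then, for all $\rho\ge0$,
\begin{equation}
\label{eq:chords}
\int_{u_i^\perp}2\min\{\ell_i(y),\rho\}\,dy=|L_{i-1}|-|L_{i-1}\ominus\rho u_i| .
\end{equation}

\medskip
\noindent\emph{Step 1: closing the planks one at a time.} We claim that
\begin{equation}
\label{eq:step1}
\int_L\nu(G(\bs)+z)\,dz\le\sum_{i=1}^N\int_{u_i^\perp}\int_{|\ell_i(y)-s_i|}^{\ell_i(y)+s_i}Q(\sigma+r_i)\,d\sigma\,dy .
\end{equation}
Fix $i$ and a chord of $L_{i-1}$ parallel to $u_i$, with midpoint $m$ and length $2\ell$. For $\sigma\ge0$ and $\tau\in\R$, let
\[
\Phi(\sigma,\tau)=\nu\big(G(0,\dots,0,\sigma,s_{i+1},\dots,s_N)+m+\tau u_i\big).
\]
Splitting the sum in~\eqref{eq:gap_measure} according to the sign $\omega_i$, we find bounded Borel functions $\phi_\pm$ on $\R$ such that
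\[
\Phi(\sigma,\tau)=\phi_+(\tau+\sigma)+\phi_-(\tau-\sigma).
\]
Every function of this form satisfies
\begin{equation}
\label{eq:wave}
\int_{-\ell}^\ell\Phi(s_i,\tau)\,d\tau=\int_{-(\ell-s_i)_+}^{(\ell-s_i)_+}\Phi(0,\tau)\,d\tau+\int_{|\ell-s_i|}^{\ell+s_i}\Phi(\sigma,0)\,d\sigma .
\end{equation}
Indeed, on either side $\phi_+$ is integrated once over $[s_i-\ell,s_i+\ell]$, and $\phi_-$ once over $[-s_i-\ell,-s_i+\ell]$. Now $\Phi(\sigma,0)$ is the measure of a gap of size $\sigma+r_i$, so it is at most $Q(\sigma+r_i)$. Inserting this bound in~\eqref{eq:wave} and integrating over all chords, we get
\[
\int_{L_{i-1}}\!\nu(G(\bs^{i-1})+z)\,dz\le\int_{L_i}\!\nu(G(\bs^i)+z)\,dz+\int_{u_i^\perp}\int_{|\ell_i(y)-s_i|}^{\ell_i(y)+s_i}\!Q(\sigma+r_i)\,d\sigma\,dy .
\]
Since $G(\bs^N)=\emptyset$, summing over $i$ proves~\eqref{eq:step1}.

\medskip
\noindent\emph{Step 2: a telescopic sum.} For $c>0$, let $E_L(c)\ge0$ be the right-hand side of~\eqref{eq:step1} with $\min\{\,\cdot\,,c\}$ in place of $Q$. By~\eqref{eq:Q},
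\begin{equation}
\label{eq:step1bis}
\int_L\nu(G(\bs)+z)\,dz\le2\int E_L(c)\,d\mu(c).
\end{equation}
Setting $t_i=(c-r_i)_+$, we claim that
\begin{equation}
\label{eq:step2}
E_L(c)=\min\{s,c\}\,|L|-\frac12\sum_{i=1}^N\int_{|s_i-t_i|}^{s_i+t_i}|L_{i-1}\ominus\rho u_i|\,d\rho .
\end{equation}
For $\sigma\ge0$, we have
\begin{equation}
\label{eq:min}
\min\{\sigma+r_i,c\}=\min\{r_i,c\}+\min\{\sigma,t_i\}.
\end{equation}
Moreover, $\int(\chi_\ell*\chi_{s_i})\chi_{t_i}=\int(\chi_{t_i}*\chi_{s_i})\chi_\ell$ for every $\ell\ge0$. By~\eqref{eq:trapezoid}, this means that
\[
\int_{|\ell-s_i|}^{\ell+s_i}\min\{\sigma,t_i\}\,d\sigma=\int_{|s_i-t_i|}^{s_i+t_i}\min\{\ell,\rho\}\,d\rho .
\]
Using these two identities and~\eqref{eq:chords}, the $i$-th term of $E_L(c)$ equals
\[
\min\{r_i,c\}\big(|L_{i-1}|-|L_i|\big)+\min\{s_i,t_i\}\,|L_{i-1}|-\frac12\int_{|s_i-t_i|}^{s_i+t_i}|L_{i-1}\ominus\rho u_i|\,d\rho .
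\]
By~\eqref{eq:min} with $\sigma=s_i$, the first two summands add up to
\[
\min\{r_{i-1},c\}\,|L_{i-1}|-\min\{r_i,c\}\,|L_i|.
\]
Summing over $i$ gives~\eqref{eq:step2}.

\medskip
\noindent\emph{Step 3: comparison with the line.} We take $L=\{k>\lambda\}$ with $\lambda>0$. This convex set has finite measure, so it is either bounded or negligible. In the latter case it contributes to none of the integrals, and we put $E_L=0$. Let $V(\rho)=\int_{\{|t|>\rho\}}\kappa$. By~\eqref{eq:profile} and~\eqref{eq:layers}, applied to the vectors $s_1u_1,\dots,s_{i-1}u_{i-1},\rho u_i$,
\[
\int_0^\infty|L_{i-1}\ominus\rho u_i|\,d\lambda\ge V(s-r_{i-1}+\rho).
\]
Setting $b_i=s-r_i+|r_i-c|$, we have
\[
\int_{|s_i-t_i|}^{s_i+t_i}V(s-r_{i-1}+\rho)\,d\rho=\int_{b_{i-1}}^{b_i}V(\rho)\,d\rho .
\]
Indeed, if $r_i\ge c$, then $t_i=0$ and $b_{i-1}=b_i$, so both sides vanish. If $r_i<c$, then $s_i-t_i=r_{i-1}-c$, and the identity is a change of variable. Since $b_0=|s-c|$ and $b_N=s+c$, integrating~\eqref{eq:step2} in $\lambda$ yields
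\begin{align*}
2\int_0^\infty E_{\{k>\lambda\}}(c)\,d\lambda
&\le2\min\{s,c\}-\int_{|s-c|}^{s+c}V(\rho)\,d\rho\\
&=\int_{|s-c|}^{s+c}\Big(\int_{-\rho}^\rho\kappa\Big)\,d\rho
=\int_{-s}^s\chi_c*\kappa ,
\end{align*}
where the last equality comes from~\eqref{eq:trapezoid}. Integrating~\eqref{eq:step1bis} in $\lambda$ and using Tonelli's theorem, we obtain~\eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof_main}

We first observe that the law of $X_1$ satisfies $k_1\,dy\prec\kappa_1$. Indeed, if $G=G(\bs)+z$ is a gap of size $s$, then by~\eqref{eq:profile}
\[
1-\int_Gk_1=\int_{\R^d}k_1(T_\bs(x)+z)\,dx\ge\int_{\{|t|>s\}}\kappa_1 .
\]
Let $a_j=W(A_j)/2$, and define recursively
\[
\nu_1=k_1\,dy,\quad\nu_{j+1}=(\nu_j|_{A_j})*k_{j+1},\qquad f_1=\kappa_1,\quad f_{j+1}=(\chi_{a_j}f_j)*\kappa_{j+1}.
\]
The functions $f_j$ are symmetric decreasing. By Lemma~\ref{lem:restriction}, Proposition~\ref{prop:convolution}, and induction, $\nu_j\prec f_j$ for all $j$. A last application of Lemma~\ref{lem:restriction} gives $\nu_n(A_n)\le\int_{-a_n}^{a_n}f_n$, which is~\eqref{eq:main}.

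It remains to check (i)--(iii). Here we follow~\cite[Lem.~6, 8, and 9]{BP}.

\smallskip
\noindent\emph{Case (i).} We may assume that all $v_i\ne0$. Let $\rho=\sum_i|v_i|$, $\theta_i=|v_i|/\rho$, and $g_i(y)=\min_\pm k(y\pm v_i/\theta_i)$. By log-concavity, for all $y_1,\dots,y_N$ and all signs $\omega_i$,
\[
k\Big(\sum_i\theta_iy_i+\sum_i\omega_iv_i\Big)\ge\prod_ig_i(y_i)^{\theta_i}.
\]
By the Pr\'ekopa--Leindler inequality~\cite[Sect.~7.1]{Sch}, the left-hand side of~\eqref{eq:profile} is at least $\prod_i(\int g_i)^{\theta_i}$. Since $|v_i/\theta_i|=\rho$, each $\int g_i$ is at least $\int_{\{|t|>\rho\}}\kappa$ by assumption.

\smallskip
\noindent\emph{Case (ii).} If $L$ is a centered ball and $|u|=1$, then $|L\ominus\rho u|=|L\cap\{|y\cdot u|>\rho\}|$, as one sees on each chord parallel to $u$. By (i), applied to the uniform density on $L$,
\[
|L\ominus v_1\ominus\dots\ominus v_N|\ge\big|L\cap\{\,|y_1|>|v_1|+\dots+|v_N|\,\}\big| .
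\]
We take $L=\{k>\lambda\}$ and integrate in $\lambda$, recalling~\eqref{eq:layers}.

\smallskip
\noindent\emph{Case (iii).} Let $K$ be the body. The support function of $K-K$ is at least $w$ on the unit sphere, so $K-K$ contains the closed centered ball of radius $w$. Thus, for every unit vector $u$, the body $K$ contains a segment of length $w$ parallel to $u$. Let $m$ be its midpoint. If $\theta=2\rho/w\le1$, convexity gives $\theta m+(1-\theta)K\subset K\ominus\rho u$. Hence
\[
\frac{|K\ominus\rho u|}{|K|}\ge\Big(1-\frac{2\rho}w\Big)_+^d=\int_{\{|t|>\rho\}}\kappa ,
\]
and we conclude by (i). \qed

\subsection{Proofs of the corollaries}
\label{sec:corollaries}

By Bang's theorem, a non-empty open set has positive plank width, and the plank width of a plank is its width.

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
Let $(\xi_r)$ be the one-dimensional process started at $0$. We apply Theorem~\ref{thm:main}(ii) to the increments over $2^m$ time intervals of length $2^{-m}t$, with $A_j=\Omega-x$. Letting $m\to\infty$ and using the right continuity of the paths,
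\[
\PP_x(\tau_\Omega>t)\le\PP\big(|\xi_r|\le a\text{ for all }r\le t\big).
\]
For $\theta>1$, the right-hand side is at most $\PP_0(\tau_{\theta I}>t)$, which equals $\PP_0(\tau_I>\theta^{-\alpha}t)$ by scaling. Replacing $t$ by $\theta^\alpha t$ and letting $\theta\searrow1$ gives~\eqref{eq:survival}. Integrating in $t$ gives the bound on $\EE_x\tau_\Omega$, since $\EE_0\tau_I=a^\alpha/\Gamma(1+\alpha)$, see~\cite{Get}.

The killed semigroup is symmetric, so its norm on $L^2$ does not exceed its norm on $L^\infty$. Thus, for $t\ge1$,
\[
e^{-t\lambda_\alpha(\Omega)}\le\sup_{x\in\Omega}\PP_x(\tau_\Omega>t)\le\PP_0(\tau_I>t)\le Ce^{-(t-1)\lambda_\alpha(I)}.
\]
The last step uses the Markov property at time $1$ and the Cauchy--Schwarz inequality, as $I$ is bounded and $\xi_1$ has a bounded density. Letting $t\to+\infty$, we get $\lambda_\alpha(\Omega)\ge\lambda_\alpha(I)$.

For $\Omega=I\times\R^{d-1}$, the time $\tau_\Omega$ is the exit time of the first coordinate from $I$. The test functions $\varphi(y_1)\psi(y'/R)$, with $R\to+\infty$, show that $\lambda_\alpha(\Omega)\le\lambda_\alpha(I)$. This gives the stated equalities.
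\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:heat}]
The kernel $p_\Omega(t,x,y)$ is the free heat kernel multiplied by the probability that the Brownian bridge from $x$ to $y$ in time $t$ stays in $\Omega$. If $B$ is a Brownian motion started at $0$, this bridge can be written as
\[
m_r+\frac{t-r}t\,B_{rt/(t-r)},\qquad\text{where }m_r=x+\frac rt(y-x)\text{ and }0\le r<t .
\]
It lies in $\Omega$ at time $r$ if and only if $B_{rt/(t-r)}$ lies in $\frac t{t-r}(\Omega-m_r)$, a set of plank width $\frac t{t-r}W$. We apply Theorem~\ref{thm:main}(ii) along increasing finite sets of times with dense union. It follows that the probability in question is at most $\PP(\max_r|\beta_r|\le W/2)$, where $\beta$ is the one-dimensional bridge from $0$ to $0$ in time $t$. By Kolmogorov's formula, this is the series in~\eqref{eq:heat}. The series is continuous in $W$, so it also equals $\PP(\max_r|\beta_r|<W/2)$, which gives the stated equality.
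\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:schwarz}]
We may assume that $f$ is not constant, so that $\Omega=f(\mathbb D)$ is a domain. Let $S=\{\,|\operatorname{Im}\zeta|<W/2\,\}$, which $\zeta\mapsto\tanh(\pi\zeta/(2W))$ maps conformally onto $\mathbb D$. By Corollary~\ref{cor:heat}, we have $p_\Omega(t,x,y)\le p_S(t,0,|x-y|)$. Integrating in $t$, we see that $\Omega$ has a Green function $g_\Omega=2\pi\int_0^\infty p_\Omega\,dt$, and that
\[
g_\Omega(x,y)\le g_S(0,|x-y|)=-\log\tanh\frac{\pi|x-y|}{2W}.
\]
The subordination principle~\cite[Sect.~4.4]{Ran} states that $-\log|z|\le g_\Omega(f(z),f(0))$. Therefore $\tanh\big(\pi|f(z)-f(0)|/(2W)\big)\le|z|$, which is the first inequality. The second follows as $z\to0$. Finally, the range of $\log\frac{1+z}{1-z}$ is a strip of width $\pi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stability}}
\label{sec:proof_stability}

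We apply a maximum principle to the integral of a Green function over a gap, in the spirit of Baernstein's star function~\cite{Bae}.

Let $\Omega'\Subset\Omega$ be a smooth bounded open set, let $x\in\Omega'$, and set $M=v_{\Omega'}(x)$. Extended by zero, the Green function of $-\Delta$ in $\Omega'$ with pole $x$ is a function $g_0\ge0$ with $\int g_0=M$ and $-\Delta g_0\le\delta_x$ in $\R^d$. Mollifying it, we obtain $g\in C_c^\infty(\Omega)$ such that
\[
g\ge0,\qquad\int g=M,\qquad\int_E\Delta g\ge-1\quad\text{for every Borel set }E.
\]
Let $N$ be such that the first $N$ planks of $\mathcal P$ cover the support of $g$. Put $a_i=w_i/2$ and $a=a_1+\dots+a_N$, and take the sign field of Lemma~\ref{lem:bang}. For $\bs\in[0,+\infty)^N$, write
\[
s=\sum_is_i,\qquad D(\bs)=\sum_{i,j}s_is_j\big(1-(u_i\cdot u_j)^2\big),\qquad F(\bs,z)=\int_{G(\bs)+z}g .
\]
By~\eqref{eq:gap_measure}, $F$ is a sum of smooth functions of the vectors $z+\sum_is_i\omega_iu_i$. Hence
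\begin{equation}
\label{eq:F}
\partial_{s_i}^2F=(\nabla_z^2F)\,u_i\cdot u_i,\qquad\text{and}\qquad\Delta_zF=\int_{G(\bs)+z}\Delta g\ge-1 .
\end{equation}
Moreover, $0\le F\le M$, $F(0,z)=0$, and $F(\ba,0)=M$.

\medskip
\noindent\emph{Step 1: a barrier.} We claim that, whenever $s\le a$,
\begin{equation}
\label{eq:barrier}
F(\bs,z)\le\Psi(\bs),\qquad\text{where}\quad\Psi(\bs)=\frac{Ms}a+\frac{s(a-s)}2+\frac{D(\bs)}6\log\frac sa .
\end{equation}
Since $0\le D\le s^2$, the function $\Psi$ is continuous with $\Psi(0)=0$, and~\eqref{eq:barrier} holds for $s=0$ and for $s=a$. As $\partial^2_{s_i}D=0$ and $\sum_is_i\partial_{s_i}D=2D$, for $s>0$ we find
\begin{equation}
\label{eq:Psi}
\sum_is_i\,\partial_{s_i}^2\Psi=-s+\frac D{2s}.
\end{equation}
For $\eta>0$, the function $U=F-\Psi-\eta|z|^2+(d+1)\eta s^2$ attains its maximum on $\{s\le a\}\times\R^d$. Suppose that it does so at a point with $0<s<a$. At this point $\nabla_z^2F\le2\eta\,\mathrm{Id}$, and $\partial_{s_i}^2U\le0$ for every $i$ with $s_i>0$. Consider the matrix $\Sigma=\sum_is_i\,u_i\otimes u_i$, whose Hilbert--Schmidt norm satisfies
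\[
\|\Sigma\|=\sqrt{s^2-D}\le s-\frac D{2s}.
\]
The matrix $\|\Sigma\|\,\mathrm{Id}-\Sigma$ is positive semidefinite, with trace at most $ds$. Therefore, by~\eqref{eq:F},
\[
\sum_is_i\,\partial_{s_i}^2F=\|\Sigma\|\,\Delta_zF-\tr\big((\|\Sigma\|\,\mathrm{Id}-\Sigma)\nabla_z^2F\big)\ge-s+\frac D{2s}-2d\eta s .
\]
Together with~\eqref{eq:Psi}, this gives $\sum_is_i\,\partial_{s_i}^2U\ge2\eta s>0$, a contradiction. So the maximum is attained where $s\in\{0,a\}$, and $U\le(d+1)\eta a^2$. Letting $\eta\to0$ proves~\eqref{eq:barrier}.

\medskip
\noindent\emph{Step 2: the quantitative inequality.} The function $\theta\mapsto F(\theta\ba,0)$, defined for all $\theta\ge0$, has a maximum at $\theta=1$, so its derivative vanishes there. The function $\theta\mapsto\Psi(\theta\ba)$ lies above it on $[0,1]$ and has the same value at $\theta=1$. Hence
\[
0\ge\frac{\mathrm d}{\mathrm d\theta}\Big|_{\theta=1}\Psi(\theta\ba)=M-\frac{a^2}2+\frac{D(\ba)}6 .
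\]
We let $N$ increase to the cardinality of $\mathcal P$, and then take the supremum over $\Omega'$ and $x$. This proves~\eqref{eq:quantitative}. Choosing $e=u_j$ in the definition of $\mathcal A(\mathcal P)$ and averaging with weights $w_j$, we see that the double sum in~\eqref{eq:quantitative} is at least $W_{\mathcal P}^2\,\mathcal A(\mathcal P)$. This proves~\eqref{eq:stability}.

\medskip
\noindent\emph{Step 3: rigidity.} Assume that $\sup v_\Omega=W^2/8$, where $W=W(\Omega)$. Take coverings $\mathcal P_m$ of $\Omega$ whose total widths tend to $W$. By~\eqref{eq:stability}, $\mathcal A(\mathcal P_m)\to0$. Up to a subsequence, the minimizing directions converge to a unit vector $e$. Then, for every $\theta>0$, the planks of $\mathcal P_m$ whose normals form an angle larger than $\theta$ with the line $\R e$ have total width tending to $0$.

We claim that the open set $J=\{\,y\cdot e\,:\,y\in\Omega\,\}\subset\R$ has measure at most $W$. Let $\Gamma\subset\Omega$ be a finite union of compact segments parallel to $e$, with pairwise disjoint projections on $\R e$, and let $\Lambda$ be its length. By Vitali's covering theorem, it is enough to show that $\Lambda\le W$. Choose a centered ball $B$ with $\Gamma+B\subset\Omega$. Let $\theta>0$ be so small that the segments have pairwise disjoint projections on every line forming an angle at most $\theta$ with $\R e$.

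A plank of width $w_i$ whose normal spans such a line meets each translate of $\Gamma$ in length at most $w_i/\cos\theta$. By Fubini's theorem, any plank of width $w_i$ meets $\Gamma+z$ in length at most $C\Lambda w_i$ on average over $z\in B$, where $C$ depends only on $B$. Since $\mathcal P_m$ covers $\Gamma+z$ for all $z\in B$, averaging and letting $m\to\infty$ gives $\Lambda\le W/\cos\theta$. The claim follows as $\theta\to0$.

Let $\ell$ be the length of a longest component of $J$. Each component of $\Omega$ lies in a plank of width at most $\ell$, so $W^2/8=\sup v_\Omega\le\ell^2/8$. As $|J|\le W$, the set $J$ is an interval of length $W$. Thus $\Omega$ lies in a plank $P$ of width $W$.

Finally, if $v_\Omega(x)=W^2/8$ at some $x\in\Omega$, then $\EE_x\tau_\Omega\ge\EE_x\tau_P$, so $\tau_\Omega=\tau_P$ almost surely under $\PP_x$. The probability of hitting $P\setminus\Omega$ at a positive time before leaving $P$ is a nonnegative superharmonic function of the starting point in $P$. It vanishes at $x$, hence everywhere, and so $P\setminus\Omega$ is polar. \qed

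\end{document}
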